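\documentclass[10pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newenvironment{pf}[1][Proof]{\par\noindent\textbf{#1.} }{\hspace*{\fill}\rule{0.5em}{0.5em}\par\medskip}

\title{A short proof of a stability criterion for detectable Lure systems over erasure channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the criterion of Diwadkar, Dasgupta and Vaidya for mean square exponential stability of a discrete-time Lure system under observer-based control over Bernoulli erasure channels with acknowledgments. The criterion concerns a nonlinearity with a sector bound and an incremental sector bound, and it compares the delivery probabilities with positive definite solutions of two Riccati equations. We keep the original conditions and gains, and we require the linear part of the plant to be detectable. This requirement is missing from the original statement, which is false without it. It costs no generality: if the other hypotheses hold and detectability fails, then no controller can stabilize the plant. The proof consists of two one-step norm estimates and a weighted sum of quadratic forms. It uses no Positive Real Lemma and no separation theorem.
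\end{abstract}

\section{Introduction}

A feedback loop closed over a network has to tolerate the loss of both measurements and control packets. For linear time invariant plants the effect of such losses is well understood. Elia \cite{elia} treated stabilization over fading channels as a robust control problem. Sinopoli et al.\ \cite{sinopoli} found a critical arrival rate for Kalman filtering. The role of acknowledgments in optimal control was worked out in \cite{imer,schenato}. For nonlinear plants, limitations on observation and stabilization over such channels were obtained in \cite{dv_obs,ve}.

Diwadkar, Dasgupta and Vaidya \cite[Theorem 9]{ddv}, extending \cite{ddv_acc}, gave a sufficient condition for plants in Lure form, that is, linear systems in feedback with a sector-bounded nonlinearity. One solves a control Riccati equation and a filter Riccati equation, checks one matrix inequality for each channel, and reads off the gains. Their argument, the only earlier one known to us, has several stages. It derives a stochastic Positive Real Lemma (see also \cite{dv_sync}) and passes to a dual Riccati inequality for the observer. It then minimizes a trace over each gain and compares the resulting inequalities with the two Riccati equations. Finally it proves a separation theorem for general nonlinear systems.

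In this paper we prove the criterion, for detectable plants, without any of these stages. The filter Riccati equation says that a certain deterministic matrix has orthonormal rows, and this gives the estimate for the observer. The control gain produces an orthogonal decomposition of the next state, and the condition on the input channel says that two numbers have sum less than one. Convexity of the squared norm then gives the estimate for the plant, with the observer error already included. A weighted sum of quadratic forms completes the proof.

Detectability is not assumed in \cite{ddv}, and the theorem as printed there is false (Example \ref{ex_hidden}). We show that detectability is exactly the missing hypothesis. Under the other hypotheses, a plant that is not detectable has a conserved quantity that no input can change. Thus we obtain the conclusion of \cite[Theorem 9]{ddv} in every case in which it is true. The proof also avoids two unjustified steps of the original argument, which are described in Examples \ref{ex_strict} and \ref{ex_transpose}.

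The tools are classical. Centering a sector is the usual loop transformation \cite{khalil}, and it underlies the matrices $A_1,A_2$ of \cite{ddv}. The quadratic forms $x'Px$ and $e'Q^{-1}e$ used below are the Lyapunov candidates of \cite{ddv}. The use of the inverse covariance as a Lyapunov function for a filter goes back to Deyst and Price \cite{deyst}. Making a semidefinite decrease strict by adding a function that certifies detectability is a known device; see Grimm et al.\ \cite{grimm}, and Cai and Teel \cite{cai} for such functions. Weighted sums of Lyapunov functions for cascades are standard \cite{khalil}. Our contribution is the direct derivation of the criterion from these tools, together with its exact range of validity.

Section \ref{prelim} fixes the model and the notation. Section \ref{main} states and proves the theorem, and extends it to other multiplicative channels. Section \ref{examples} contains three examples, and Section \ref{conclusion} concludes.

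\section{Preliminaries}
\label{prelim}

A prime denotes the transpose and an asterisk the conjugate transpose. Inequalities between symmetric matrices are in the sense of quadratic forms. The Euclidean norm is $\|z\|$, and $\|z\|_X^2=z'Xz$ for $X>0$. The plant is
\begin{align}
\label{plant}
x_{t+1}=Ax_t-B\phi(y_t)+\gamma_tBu_t,\qquad y_t=Cx_t,
\end{align}
with $x_t\in\mathbb{R}^N$ and $u_t,y_t\in\mathbb{R}^M$, where $B$ and $C$ have rank $M$. The controller receives $\xi_ty_t$.

\begin{assumption}
\label{a_sector}
There are matrices $D_1,D_2$ with $\Sigma_i:=D_i+D_i'>0$ such that, for all $y,\hat y\in\mathbb{R}^M$ and with $\psi=\phi(y)-\phi(\hat y)$,
\[
\phi(y)'\big(y-D_1\phi(y)\big)\ge0,\qquad \psi'\big(y-\hat y-D_2\psi\big)\ge0.
\]
\end{assumption}

\begin{remark}
In \cite{ddv} these inequalities are strict (for $y\neq0$ and $y\ne\hat y$, respectively), and $\phi$ is also $C^1$, Lipschitz and monotone. Those conditions imply Assumption \ref{a_sector} by continuity.
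\end{remark}

\begin{assumption}
\label{a_channel}
The pairs $(\gamma_t,\xi_t)\in\{0,1\}^2$, $t\ge0$, are independent and identically distributed (i.i.d.), with $\mathrm{Prob}\{\gamma_t=1\}=p$, $\mathrm{Prob}\{\xi_t=1\}=q$ and $0<p,q<1$.
\end{assumption}

The only property of the Bernoulli law that we shall use is
\begin{align}
\label{moments}
E[\gamma_t]=E[\gamma_t^2]=p,\qquad E[\xi_t]=E[\xi_t^2]=q.
\end{align}

\begin{assumption}
\label{a_ack}
Packets are acknowledged, so that the observer knows $\gamma_t$ and $\xi_t$ when it computes $\hat x_{t+1}$.
\end{assumption}

The observer-based controller of \cite{ddv}, with gains $K$ and $L$, is
\begin{align}
\label{controller}
\hat x_{t+1}=A\hat x_t-B\phi(C\hat x_t)+\gamma_tBu_t+\xi_tL(y_t-C\hat x_t),\qquad u_t=K\hat x_t.
\end{align}
We take $(x_t,e_t)$, where $e_t=x_t-\hat x_t$, as the state of the closed loop.

\begin{definition}
The closed loop is \emph{mean square exponentially (MSE) stable} if there are $c_0<\infty$ and $\beta\in(0,1)$ such that, for all initial conditions and all $t\ge0$,
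\[
E\big[\|x_t\|^2+\|e_t\|^2\big]\le c_0\beta^t\big(\|x_0\|^2+\|e_0\|^2\big).
\]
\end{definition}

In \cite{ddv} the bound is required only for almost all initial conditions. Our results hold under either convention.

\begin{definition}
The pair $(A,C)$ is \emph{detectable} if $A-JC$ has spectral radius less than one for some matrix $J$. The pair $(A,B)$ is \emph{stabilizable} if $(A',B')$ is detectable.
\end{definition}

\section{Main Results}
\label{main}

Put $A_i=A-B\Sigma_i^{-1}C$ for $i=1,2$.

\begin{theorem}
\label{thm}
Let Assumptions \ref{a_sector}, \ref{a_channel} and \ref{a_ack} hold. Suppose that $P>0$ and $Q>0$, with $G:=B'PB$ and $H:=CQC'$, solve the Riccati equations
\begin{align}
P&=A_1'PA_1-A_1'PB(\Sigma_1+G)^{-1}B'PA_1+C'\Sigma_1^{-1}C,\label{ricP}\\
Q&=A_2QA_2'-A_2QC'(\Sigma_2+H)^{-1}CQA_2'+B\Sigma_2^{-1}B',\label{ricQ}
\end{align}
and satisfy
\begin{align}
\Sigma_1-G&>(1-p)(\Sigma_1+G),\label{condP}\\
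\Sigma_2-H&>(1-q)(\Sigma_2+H).\label{condQ}
\end{align}
Let $K=-G^{-1}B'PA_1$ and $L=A_2QC'H^{-1}$.
\begin{enumerate}
\item[(a)] If $(A,C)$ is detectable, then the closed loop \eqref{plant}, \eqref{controller} is MSE stable.
\item[(b)] If $(A,C)$ is not detectable, then $(A,B)$ is not stabilizable, and there is a nonzero $z\in\mathbb{C}^N$ such that $|z^*x_t|=|z^*x_0|$ for all $t$ and all input sequences. Hence no controller stabilizes \eqref{plant}.
\end{enumerate}
\end{theorem}

Before turning to the proof, we compare this statement with \cite[Theorem 9]{ddv}. There the factors $1-p$ and $1-q$ are written as $1/(1+\mathcal{Q}_\gamma)$ and $1/(1+\mathcal{Q}_\xi)$, in terms of the qualities of service $\mathcal{Q}_\gamma=p/(1-p)$ and $\mathcal{Q}_\xi=q/(1-q)$. Equation \eqref{ricP} is misprinted there and appears correctly in the statement of \cite[Theorem 13]{ddv}. So part (a) is the original criterion, with the same conditions and gains, and part (b) shows that its conclusion fails in every remaining case.

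By part (b), one may assume stabilizability of $(A,B)$ in place of detectability. It is also enough that $P$ or $Q$ be the stabilizing solution of its Riccati equation. This means that $A_1-B(\Sigma_1+G)^{-1}B'PA_1$, respectively $A_2-A_2QC'(\Sigma_2+H)^{-1}C$, has spectral radius less than one, and these matrices have the forms $A-BJ$ and $A-JC$.

The proof of part (a) has three steps.
\begin{enumerate}
\item Lemma \ref{lem_obs} shows that $\|e\|_{Q^{-1}}^2$ decreases in the mean by a multiple of $\|Ce\|^2$.
\item Lemma \ref{lem_ctrl} shows that $\|x\|_P^2$ decreases in the mean by a multiple of $\|Cx\|^2+\|Kx\|^2$, up to a term of order $\|e\|^2$.
\item Detectability converts the decrease in these outputs into a decrease in the whole state.
\end{enumerate}

We first center the two sectors. Drop the time index, write $x^+,e^+$ for the next state, and set
\[
v=\phi(Cx)-\Sigma_1^{-1}Cx,\qquad w=\phi(Cx)-\phi(C\hat x)-\Sigma_2^{-1}Ce.
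\]
The closed loop becomes
\begin{align}
\label{loop}
x^+=A_1x-Bv+\gamma BK(x-e),\qquad e^+=(A_2-\xi LC)e-Bw.
\end{align}
By the identity $\|f-\Sigma_i^{-1}y\|_{\Sigma_i}^2=\|y\|_{\Sigma_i^{-1}}^2-2f'(y-D_if)$, Assumption \ref{a_sector} gives
\begin{align}
\label{ball}
\|v\|_{\Sigma_1}\le\|Cx\|_{\Sigma_1^{-1}},\qquad \|w\|_{\Sigma_2}\le\|Ce\|_{\Sigma_2^{-1}}.
\end{align}
For a function $V$ of the state, let $\Delta V=E[V(x^+,e^+)]-V(x,e)$, where $(x,e)$ is fixed and the expectation is over $(\gamma,\xi)$.

\begin{lemma}
\label{lem_obs}
Under \eqref{ricQ} and \eqref{condQ}, and with $L$ as in Theorem \ref{thm}, there is $\varepsilon>0$ such that for all $(x,e)$,
\begin{align}
\label{driftQ}
\Delta\|e\|_{Q^{-1}}^2\le-\varepsilon\|Ce\|^2.
\end{align}
\end{lemma}

\begin{pf}
Let $S=(Q^{-1}+C'\Sigma_2^{-1}C)^{-1}$. By the matrix inversion formula, $S=Q-QC'(\Sigma_2+H)^{-1}CQ$, so \eqref{ricQ} reads $Q=A_2SA_2'+B\Sigma_2^{-1}B'$. In other words, the matrix
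\[
Q^{-1/2}\begin{bmatrix}A_2S^{1/2}&-B\Sigma_2^{-1/2}\end{bmatrix}
\]
has orthonormal rows, and so has norm one. Applying it to $(S^{-1/2}a,\Sigma_2^{1/2}b)$ gives, for all vectors $a$ and $b$,
\begin{align}
\label{contraction}
\|A_2a-Bb\|_{Q^{-1}}^2\le\|a\|_{Q^{-1}}^2+\|Ca\|_{\Sigma_2^{-1}}^2+\|b\|_{\Sigma_2}^2.
\end{align}
Take $a=e-\xi QC'H^{-1}Ce$ and $b=w$. Then
\[
A_2a-Bb=e^+,\qquad Ca=(1-\xi)Ce,\qquad
\|a\|_{Q^{-1}}^2=\|e\|_{Q^{-1}}^2-(2\xi-\xi^2)\|Ce\|_{H^{-1}}^2 .
\]
Taking expectations in \eqref{contraction} and using \eqref{moments} and \eqref{ball}, we obtain
\[
\Delta\|e\|_{Q^{-1}}^2\le(2-q)\|Ce\|_{\Sigma_2^{-1}}^2-q\|Ce\|_{H^{-1}}^2.
\]
Condition \eqref{condQ} is $q\Sigma_2>(2-q)H$. Inverting it gives $(2-q)\Sigma_2^{-1}<qH^{-1}$, and \eqref{driftQ} follows.
\end{pf}

\begin{lemma}
\label{lem_ctrl}
Under \eqref{ricP} and \eqref{condP}, and with $K$ as in Theorem \ref{thm}, there are $\varepsilon,c>0$ such that for all $(x,e)$,
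\begin{align}
\label{driftP}
\Delta\|x\|_P^2\le-\varepsilon\big(\|Cx\|^2+\|Kx\|^2\big)+c\|e\|^2.
\end{align}
\end{lemma}

\begin{pf}
Let $\theta>0$ be the maximum of $b'Gb/b'\Sigma_1b$ over $b\ne0$, so that $G\le\theta\Sigma_1$. Evaluating \eqref{condP} at a maximizer gives $\theta+(1-p)(1+\theta)<1$. We can therefore choose positive weights with
\[
\alpha_1+\alpha_2+\alpha_3=1,\qquad \alpha_1>\theta,\qquad \alpha_2>(1-p)(1+\theta).
\]
Let $F=A_1+BK$. The definition of $K$ says that $B'PF=0$. Hence $\|Fx-Bb\|_P^2=\|Fx\|_P^2+\|b\|_G^2$ for every $b$. Since $A_1x=Fx-BKx$ and $B'PA_1=-GK$, equation \eqref{ricP} gives
\begin{align}
\|x\|_P^2&=\|Fx\|_P^2+\|Kx\|_G^2-\|GKx\|_{(\Sigma_1+G)^{-1}}^2+\|Cx\|_{\Sigma_1^{-1}}^2\nonumber\\
&\ge\|Fx\|_P^2+\|Cx\|_{\Sigma_1^{-1}}^2+\frac1{1+\theta}\|Kx\|_G^2,\label{before}
\end{align}
where the inequality uses $\Sigma_1+G\ge\frac{1+\theta}{\theta}G$.

On the other hand, $x^+=Fx-B\big(v+(1-\gamma)Kx+\gamma Ke\big)$ by \eqref{loop}. Convexity gives $\|b_1+b_2+b_3\|_G^2\le\sum_i\|b_i\|_G^2/\alpha_i$, and \eqref{ball} gives $\|v\|_G^2\le\theta\|Cx\|_{\Sigma_1^{-1}}^2$. With \eqref{moments} we obtain
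\begin{align}
\label{after}
E\|x^+\|_P^2\le\|Fx\|_P^2+\frac{\theta}{\alpha_1}\|Cx\|_{\Sigma_1^{-1}}^2+\frac{1-p}{\alpha_2}\|Kx\|_G^2+\frac{p}{\alpha_3}\|Ke\|_G^2.
\end{align}
Since $\theta/\alpha_1<1$ and $(1-p)/\alpha_2<1/(1+\theta)$, subtracting \eqref{before} from \eqref{after} proves \eqref{driftP}.
\end{pf}

\begin{pf}[Proof of Theorem \ref{thm}(a)]
Choose $J$ so that $A_0=A-JC$ has spectral radius less than one, and let $R=2\sum_{k\ge0}(A_0^k)'A_0^k$. Then $R>0$ and $A_0'RA_0=R-2I$. Hence, for all vectors $a$ and $d$,
\[
\|A_0a+d\|_R^2-\|a\|_R^2=-2\|a\|^2+2a'A_0'Rd+\|d\|_R^2\le-\|a\|^2+\|A_0'Rd\|^2+\|d\|_R^2 .
\]
Apply this to the two equations \eqref{loop}, written as
\begin{align*}
x^+&=A_0x+\big[(J-B\Sigma_1^{-1})Cx-Bv+\gamma BK(x-e)\big],\\
e^+&=A_0e+\big[(J-B\Sigma_2^{-1}-\xi L)Ce-Bw\big].
\end{align*}
In view of \eqref{ball}, there is a constant $c$ such that
\begin{align}
\Delta\|x\|_R^2&\le-\|x\|^2+c\big(\|Cx\|^2+\|Kx\|^2\big)+c\|e\|^2,\label{driftRx}\\
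\Delta\|e\|_R^2&\le-\|e\|^2+c\|Ce\|^2.\label{driftRe}
\end{align}
We may use the same $\varepsilon$ and $c$ in \eqref{driftQ}, \eqref{driftP}, \eqref{driftRx} and \eqref{driftRe}. Put $r=c/\varepsilon$, $s=1+c(1+r)$ and
\[
U(x,e)=\|x\|_R^2+r\|x\|_P^2+s\big(\|e\|_R^2+r\|e\|_{Q^{-1}}^2\big).
\]
Adding the four inequalities with these weights gives $\Delta U\le-\|x\|^2-\|e\|^2$. The quadratic form $U$ is positive definite, so it lies between two positive multiples of $\|x\|^2+\|e\|^2$. In particular, $\Delta U\le-(1-\beta)U$ for some $\beta\in(0,1)$. Since $(\gamma_t,\xi_t)$ is independent of $(x_t,e_t)$, induction gives $E[U(x_t,e_t)]\le\beta^tU(x_0,e_0)$, which is MSE stability.
\end{pf}

This completes the proof of the criterion. The next argument serves only to show that nothing was lost by assuming detectability.

\medskip
\begin{pf}[Proof of Theorem \ref{thm}(b)]
By the Hautus test \cite{hautus}, $(A,C)$ fails to be detectable exactly when $Aa=\lambda a$ and $Ca=0$ for some nonzero $a\in\mathbb{C}^N$ and some $|\lambda|\ge1$. For such a vector, $A_2a=\lambda a$ and $S^{-1}a=Q^{-1}a=:z$, with $S$ as in the proof of Lemma \ref{lem_obs}. Inequality \eqref{contraction} says that
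\[
\Gamma=\begin{bmatrix}S^{-1}-A_2'Q^{-1}A_2&A_2'Q^{-1}B\\ B'Q^{-1}A_2&\Sigma_2-B'Q^{-1}B\end{bmatrix}\ge0 .
\]
At $(a,0)$, the Hermitian form of $\Gamma$ has the value $(1-|\lambda|^2)\,a^*Q^{-1}a\le0$. Hence $|\lambda|=1$ and $\Gamma$ annihilates $(a,0)$; that is, $z=\lambda A_2'z$ and $B'z=0$. It follows that $z^*B=0$ and $z^*A=z^*A_2=\lambda z^*$. So $\lambda$ is an eigenvalue of $A-BJ$ for every $J$, and $(A,B)$ is not stabilizable. Moreover, \eqref{plant} gives $z^*x_{t+1}=\lambda z^*x_t$ for every input. Thus $|z^*x_t|$ is constant in time, and it is nonzero for all $x_0$ outside a proper subspace of $\mathbb{R}^N$.
\end{pf}

\subsection{General multiplicative channels}

The law of the channels entered the proof only through \eqref{moments}. A channel with nonzero mean and finite variance can always be rescaled to satisfy such an identity. For a real random variable $\zeta$ with mean $\mu\ne0$ and variance $\sigma^2<\infty$, put
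\[
\kappa_\zeta=\frac{\mu}{\mu^2+\sigma^2},\qquad \pi_\zeta=\frac{\mu^2}{\mu^2+\sigma^2}.
\]

\begin{corollary}
\label{cor}
Let Assumption \ref{a_sector} hold. Let the pairs $(\gamma_t,\xi_t)\in\mathbb{R}^2$ be i.i.d., with components of nonzero mean and finite variance. Put $p=\pi_\gamma$ and $q=\pi_\xi$. Suppose that $P>0$ satisfies \eqref{ricP} and \eqref{condP}, and let $K=-G^{-1}B'PA_1$.
\begin{enumerate}
\item[(a)] Suppose also that $Q>0$ satisfies \eqref{ricQ} and \eqref{condQ}, that $(A,C)$ is detectable, and that the observer knows the values of $\gamma_t$ and $\xi_t$. Then the closed loop \eqref{plant}, \eqref{controller} with gains $\kappa_\gamma K$ and $\kappa_\xi A_2QC'H^{-1}$ is MSE stable.
\item[(b)] If $\big(A,\left[\begin{smallmatrix}C\\K\end{smallmatrix}\right]\big)$ is detectable, then under the state feedback $u_t=\kappa_\gamma Kx_t$ we have $E\|x_t\|^2\le c_0\beta^t\|x_0\|^2$ for some $c_0<\infty$ and $\beta\in(0,1)$.
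\end{enumerate}
\end{corollary}

\begin{pf}
The variables $\kappa_\gamma\gamma_t$ and $\kappa_\xi\xi_t$ satisfy \eqref{moments}, so the proof of Theorem \ref{thm}(a) gives (a) without change. For (b), take $A_0=A-J_1C-J_2K$ with spectral radius less than one. This adds only the term $J_2Kx$ to $x^+-A_0x$. So \eqref{driftP} and \eqref{driftRx} hold with $e=0$, and $\Delta\big(\|x\|_R^2+r\|x\|_P^2\big)\le-\|x\|^2$ for $r=c/\varepsilon$. We conclude as before.
\end{pf}

Part (b) is \cite[Theorem 20]{ddv} with a detectability hypothesis added. Example \ref{ex_hidden} shows that this hypothesis cannot be omitted either.

\section{Examples}
\label{examples}

In the first two examples we take $N=2$, $M=1$, $\phi(y)=y$, $D_1=D_2=\frac12$ and $p=q=\frac12$. Then $\Sigma_1=\Sigma_2=1$, and $\phi$ satisfies the strict sector conditions of \cite{ddv}. In both examples $P=Q=\frac14I$ solve \eqref{ricP} and \eqref{ricQ}, with $B'PA_1=0$ and $A_2QC'=0$. Hence $K=0$, $L=0$ and $G=H=\frac1{16}$. Conditions \eqref{condP} and \eqref{condQ} read $\frac{15}{16}>\frac{17}{32}$.

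\begin{example}[Detectability is needed]
\label{ex_hidden}
Let
\[
A=\begin{bmatrix}\frac14&0\\0&1\end{bmatrix},\qquad B=C'=\begin{bmatrix}\frac12\\0\end{bmatrix},\qquad\text{so that}\quad A_1=A_2=\begin{bmatrix}0&0\\0&1\end{bmatrix}.
\]
All the hypotheses printed in \cite[Theorem 9]{ddv} hold. However, the second coordinate of $x_t$ is constant for every input.
\end{example}

\begin{example}[The Riccati forms need not decrease strictly]
\label{ex_strict}
Let
\[
A=\begin{bmatrix}0&1\\\frac14&0\end{bmatrix},\qquad B=\begin{bmatrix}0\\\frac12\end{bmatrix},\qquad C'=\begin{bmatrix}\frac12\\0\end{bmatrix},\qquad\text{so that}\quad A_1=A_2=\begin{bmatrix}0&1\\0&0\end{bmatrix}.
\]
This plant is controllable and observable, so Theorem \ref{thm}(a) applies. From $x=e=(0,1)'$ the loop moves to $x^+=e^+=(1,0)'$. At this state $\Delta\|x\|_P^2=\Delta\|e\|_{Q^{-1}}^2=0$, which is why the proof adds the forms built from $R$. In \cite{ddv} the Riccati solutions are asserted to satisfy the strict inequalities (25) and (30) of that paper. In this example both are equalities.
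\end{example}

\begin{example}[Transposing a random matrix]
\label{ex_transpose}
The observer argument in \cite[(22)--(23)]{ddv} uses, without proof, the equivalence of $E[X'X]<I$ and $E[XX']<I$ for a certain matrix $X$ depending on $\xi$. This is not a valid rule in general. If $\xi$ is Bernoulli with parameter $\frac12$ and
\[
X=\sqrt{\tfrac32}\begin{bmatrix}\xi&0\\1-\xi&0\end{bmatrix},
\]
then $E[XX']=\frac34I$, whereas $E[X'X]=\mathrm{diag}(\frac32,0)$. In Lemma \ref{lem_obs} the norm bound is obtained for a deterministic matrix, and the randomness enters only through the vector to which that matrix is applied.
\end{example}

\section{Conclusion}
\label{conclusion}

For detectable Lure systems, the criterion of Diwadkar, Dasgupta and Vaidya follows from a contraction inequality for the observer, a convexity inequality for the plant, and one quadratic Lyapunov function for the closed loop. Under the hypotheses of the criterion, detectability is necessary as well as sufficient for mean square exponential stability. The argument uses only two moments of each channel. After the gains are rescaled, it therefore also covers i.i.d.\ multiplicative channels of nonzero mean and finite variance whose values are known to the observer.

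\begin{thebibliography}{99}

\bibitem{elia}
N.~Elia, ``Remote stabilization over fading channels,'' \emph{Systems \& Control Letters}, vol.~54, pp.~237--249, 2005.

\bibitem{sinopoli}
B.~Sinopoli, L.~Schenato, M.~Franceschetti, K.~Poolla, M.~I. Jordan, and S.~S. Sastry, ``Kalman filtering with intermittent observations,'' \emph{IEEE Trans. Automat. Control}, vol.~49, pp.~1453--1464, 2004.

\bibitem{imer}
O.~C. Imer, S.~Y\"uksel, and T.~Ba\c{s}ar, ``Optimal control of LTI systems over unreliable communication links,'' \emph{Automatica}, vol.~42, pp.~1429--1439, 2006.

\bibitem{schenato}
L.~Schenato, B.~Sinopoli, M.~Franceschetti, K.~Poolla, and S.~S. Sastry, ``Foundations of control and estimation over lossy networks,'' \emph{Proc. IEEE}, vol.~95, pp.~163--187, 2007.

\bibitem{dv_obs}
A.~Diwadkar and U.~Vaidya, ``Limitations for nonlinear observation over erasure channel,'' arXiv:1408.6912.

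\bibitem{ve}
U.~Vaidya and N.~Elia, ``Limitations for nonlinear stabilization over uncertain channels,'' arXiv:1605.04432.

\bibitem{ddv}
A.~Diwadkar, S.~Dasgupta, and U.~Vaidya, ``Control of systems in Lure form over erasure channels,'' arXiv:1408.6914, 2014. Our comments, and the theorem and equation numbers we quote, refer to this version.

\bibitem{ddv_acc}
A.~Diwadkar, S.~Dasgupta, and U.~Vaidya, ``Stabilization of system in Lure form over uncertain channels,'' in \emph{Proc. American Control Conference}, 2012, doi:10.1109/ACC.2012.6315614.

\bibitem{dv_sync}
A.~Diwadkar and U.~Vaidya, ``Synchronization in large-scale nonlinear network systems with uncertain links,'' arXiv:1409.3254.

\bibitem{khalil}
H.~K. Khalil, \emph{Nonlinear Systems}, 3rd ed. Prentice Hall, 2002.

\bibitem{deyst}
J.~J. Deyst and C.~F. Price, ``Conditions for asymptotic stability of the discrete minimum-variance linear estimator,'' \emph{IEEE Trans. Automat. Control}, vol.~13, pp.~702--705, 1968.

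\bibitem{grimm}
G.~Grimm, M.~J. Messina, S.~E. Tuna, and A.~R. Teel, ``Model predictive control: for want of a local control Lyapunov function, all is not lost,'' \emph{IEEE Trans. Automat. Control}, vol.~50, pp.~546--558, 2005.

\bibitem{cai}
C.~Cai and A.~R. Teel, ``Input-output-to-state stability for discrete-time systems,'' \emph{Automatica}, vol.~44, pp.~326--336, 2008.

\bibitem{hautus}
M.~L.~J. Hautus, ``Stabilization, controllability and observability of linear autonomous systems,'' \emph{Indagationes Mathematicae}, vol.~32, pp.~448--455, 1970.

\end{thebibliography}
\end{document}
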